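# Sharp Rates for $\ell_1$-Regularized EEG Localization of Moving Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** Electroencephalography (EEG) can follow activity as it spreads across the cortex, but each sample is noisy and comes from few electrodes. The generalized elastic net addresses this by combining graph total variation in space with a quadratic penalty on time differences. We determine its accuracy for sources with a moving edge. Given $T$ noisy samples of a fixed time interval, its mean earth mover's error is at least of order $T^{-4/13}$. This holds however fine the mesh is, for every fixed electrode array, and even when both parameters are chosen with knowledge of the source. The exponent is attained for moving polygonal patches, with a number of electrodes that depends on neither the mesh nor $T$. The rate is not optimal. For motion with $s\ge2$ derivatives, a causal method that solves only single-frame problems attains the minimax rate $T^{-s/(2s+1)}$.

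## 1 Introduction

The main strength of an electroencephalogram is its speed. It samples quickly enough to follow activity, such as a seizure, while it spreads over the cortex. Each sample, however, consists of only $p$ noisy voltages, whereas a cortical mesh has $n\gg p$ nodes. With the lead field matrix $\mathbf L\in\mathbb R^{p\times n}$, the data are modeled by
$$
\mathbf b_t=\mathbf L\mathbf x_t+\boldsymbol\varepsilon_t,\qquad t=1,\dots,T. \tag{1}
$$

Linear methods such as sLORETA [4] invert (1) cheaply, but blur the active region. Total variation on the cortical mesh [5] is meant to restore its edges, and a quadratic penalty on time differences [6] is meant to average out the noise. Solomon, Renaut and Chung [1] combine the two in the *generalized elastic net*
$$
\min_{\mathbf X}\ \tfrac12\|\mathbf{LX}-\mathbf B\|_F^2+\tfrac{\lambda^2}2\|\mathbf{XD}_1\|_F^2+\mu\|\mathbf D_2\mathbf X\|_{1,1}, \tag{2}
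$$
where $\mathbf D_1$ takes differences in time and $\mathbf D_2$ takes differences along mesh edges. They give a fast solver and a windowed version intended for real-time use. They select $\lambda$ and $\mu$ by grid search and leave the statistical analysis open. We ask how accurate the minimizer of (2) is, how it should be tuned, and how much accuracy a real-time method must give up.

*Approaches and Challenges.* The theory in [1, 2, 3] concerns convergence of the solver, not the distance from the minimizer to the source. Error estimates exist for the ordinary elastic net [7] and for total variation on a single image. Closest to our setting, Holler and Wirth [8] recover images with horizontal and vertical edges from Fourier coefficients. De Castro, Duval and Petit [9] treat curved edges under a non-degenerate source condition. Jauhiainen, Nabou and Valkonen [10] develop a general regularization theory for online reconstruction. To our knowledge, no sharp rate for (2) is known.

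The difficulty is that the two penalties conflict. An edge that advances by a distance $\tau$ changes the source by about $\sqrt\tau$ in $L^2$, so its time derivative has infinite energy. This mismatch between motion and pointwise time differences is familiar, and transport-based penalties [11] avoid it. Its cost in (2) depends on a nonlinear balance between noise, shrinkage and blur.

*Contributions.* We sample a fixed time interval $T$ times, with a fixed noise level per sample, and measure the mean earth mover's error.

First, we prove that a moving edge forces an error of order at least $\min\{1,\mu+\rho(\lambda)\}$, where
$$
\rho(\lambda)=(1+\lambda)^{-1/2}+(\lambda/T)^{4/5}. \tag{3}
$$
The bound holds for all parameters simultaneously, and it needs no symmetry of the mesh.

Second, we prove a matching upper bound whenever single frames are stably recoverable. The best possible error of (2) is then of order $T^{-4/13}$, and it requires $\lambda\asymp T^{8/13}$.

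Third, we prove this stability for polygonal patches in a layered head model, with finitely many electrodes and uniformly in the mesh width.

Finally, we show that filtering the voltages and then solving one frame at a time attains the minimax rate. For twice differentiable motion this rate is already $T^{-2/5}$. A method that uses no future data is therefore polynomially more accurate than the optimally tuned space-time problem.

*Structure.* Section 2 fixes the model. Section 3 proves the lower and upper bounds and verifies their assumptions for EEG. Section 4 treats the causal method. Sections 5 and 6 discuss the results and their limits. Two supporting derivations are in the appendix.

Apart from Appendix A.2, no argument uses the physics of EEG. The results apply equally to other dynamic inverse problems with finitely many smooth sensors.

## 2 Background and Problem Setup

Let the cortex $S$ be a compact connected smooth surface, possibly with boundary. Let $m$ be a probability measure on $S$ whose density with respect to area is bounded above and away from zero. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(m)$, and $\|\cdot\|_1$ for the norm of $L^1(m)$. The *lead fields* are smooth functions $l_1,\dots,l_p$ on $S$ with $l_1\ne0$, and $Lv=(\langle l_i,v\rangle)_{i=1}^p$.

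A *mesh of width $h$* is a partition of $S$ into at most $Kh^{-2}$ cells, each with diameter and perimeter at most $Kh$. Two cells are joined by an edge if they share boundary of positive length. Degrees are at most $K$, and edge weights $\omega_{ij}$ lie in $[1/K,K]$. The dual cells of shape-regular quasi-uniform triangulations are examples.

Let $V_h$ be the space of functions that are constant on cells, and let $P$ be the orthogonal projection onto it. The graph total variation is
$$
R(x)=h\sum_{\text{edges }ij}\omega_{ij}|x_i-x_j|,\qquad x\in V_h.
$$

We measure errors in the Kantorovich–Rubinstein norm
$$
W(v)=\sup\{\langle\varphi,v\rangle:\|\varphi\|_{\rm Lip}\le1\},\qquad \|\varphi\|_{\rm Lip}=\|\varphi\|_\infty+\operatorname{Lip}(\varphi).
$$
This extends to signed sources the earth mover's distance, which was used to evaluate EEG reconstructions in [12]. The definitions give
$$
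|Lv|\le CW(v)\le C\|v\|_1,\qquad W(v-Pv)\le Ch\|v\|_1,\qquad R(P\varphi)\le C\|\varphi\|_{\rm Lip}. \tag{4}
$$
Edge by edge, $R$ dominates the usual total variation up to a constant. The Poincaré inequality on $S$ therefore gives
$$
\|x-\langle1,x\rangle\|_1\le CR(x),\qquad x\in V_h. \tag{5}
$$

The true source is a function $u(\theta)$ on $S$, defined for times $\theta\in[-1,2]$ and observed on $[0,1]$. With $u_t=u(t/T)$ and $\beta_t=Lu_t$, the data are
$$
b_t=\beta_t+\varepsilon_t,\qquad \varepsilon_t\sim\mathcal N(0,\sigma^2I_p)\ \text{independent},
$$
for a fixed $\sigma>0$. The error of a reconstruction $X=(x_t)$ is
$$
\mathcal E(X)=\frac1T\sum_{t=1}^TW(x_t-u_t).
$$

For sequences with values in a Hilbert space, put $(\nabla Y)_t=Y_{t+1}-Y_t$ and $\langle Y,Z\rangle_T=T^{-1}\sum_t\langle Y_t,Z_t\rangle$, with norm $\|\cdot\|_T$. Sums run over the indices where their terms are defined. We also put $\bar R(X)=T^{-1}\sum_tR(x_t)$. We study the minimizers over $V_h^T$ of
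$$
F(X)=\tfrac12\|LX-b\|_T^2+\tfrac{\lambda^2}2\|\nabla X\|_T^2+\mu\bar R(X). \tag{6}
$$
For cells of equal mass, this is (2) with rescaled $\lambda$ and $\mu$.

Minimizers exist, because $F$ is convex, piecewise quadratic and bounded below. They need not be unique, and our statements cover all of them. Write $y_t=L(x_t-u_t)$. Optimality gives subgradients $v_t\in\partial R(x_t)$ such that
$$
\langle\varepsilon-y,LZ\rangle_T=\lambda^2\langle\nabla X,\nabla Z\rangle_T+\mu\langle v,Z\rangle_T\qquad\text{for all }Z\in V_h^T. \tag{7}
$$
Since $R$ is a seminorm,
$$
\langle v_t,x_t\rangle=R(x_t),\qquad|\langle v_t,z\rangle|\le R(z),\qquad\langle v_t-v_{t'},x_t-x_{t'}\rangle\ge0. \tag{8}
$$

Throughout, $T$ is sufficiently large and $h$ is sufficiently small. These two thresholds and the constants $c,C>0$ may depend on the geometry, the lead fields, $\sigma$, and the bounds in the assumptions. They never depend on $T$, $h$, $\lambda$ or $\mu$.

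## 3 Error Analysis of the Generalized Elastic Net

Section 3.1 proves the lower bound and Section 3.2 the upper bound. Section 3.3 verifies the assumptions for EEG.

### 3.1 A Lower Bound for Moving Edges

*Assumptions and Settings.* We require that the source evolves regularly and that one of its edges moves.

**Assumption 1.** We have $\|u(\theta)\|_\infty\le K$ and $\|u(\theta)-u(\theta')\|_1\le K|\theta-\theta'|$. The map $\theta\mapsto Lu(\theta)$ has $C^2$ norm at most $K$.

**Assumption 2.** There are an open interval $I\subset(0,1)$ and bi-Lipschitz coordinates $\xi\in I\times(0,1)$ on an open part of $S$ in which
$$
u(\theta)(\xi)=a_0(\theta,\xi)+a(\theta,\xi)\,\mathbf 1\{\xi_1<\theta\},\qquad\theta\in I.
$$
Here $a_0$ and $a$ are Lipschitz, and $|a|\ge1/K$.

The coordinate $\xi_1$ is the arrival time of the edge. Any smooth piece of edge with nonzero normal velocity, curved or straight, provides such coordinates.

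We test (7) in three directions. The reconstruction itself measures shrinkage, an oscillation aligned with the noise measures variance, and a time shift measures blur. We first record what is needed about the noise. Let $\psi(r)=\sin^2(\pi r)$ on $[0,1]$, and let $\psi=0$ elsewhere.

**Lemma 1.**

(i) *There is a random variable $M\ge0$ with $\mathbb EM\le C$ such that, for all $\kappa\in[0,T]$ and $Y\in(\mathbb R^p)^T$,*
$$
|\langle\varepsilon,Y\rangle_T|\le\sqrt{\frac M{1+\kappa}}\,\big(\|Y\|_T+\kappa\|\nabla Y\|_T\big). \tag{9}
$$

(ii) *Fix $g\in\mathbb R^p$. With probability at least $1-CT^{-5/13}$, for every power of two $w\in[4,16T^{8/13}]$ there are signs $s_j$ such that*
$$
\gamma_t=\sum_{0\le j<\lfloor T/w\rfloor}s_j\,\psi(t/w-j)\qquad\text{satisfies}\qquad\langle\varepsilon,\gamma g\rangle_T\ge c|g|\,w^{-1/2}.
$$

The proof is in Appendix A.1.

Fix $\alpha\in(0,1)$. Constants in this subsection may also depend on $\alpha$. We work on an event of probability at least $1-\alpha$ on which
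$$
M\le C,\qquad \frac1T\sum_t|\varepsilon_t|^3\le C,
$$
and Lemma 1(ii) holds for $g=LPl_1$. Note that $|g|\ge\|Pl_1\|^2\ge c$. This event does not depend on $\lambda$ or $\mu$.

Let $X$ minimize (6) for some $\lambda,\mu\ge0$, and set
$$
E=\mathcal E(X)+T^{-1/3},\qquad\lambda_*=\min\{\lambda,T\},\qquad\nu=(1+\lambda_*)^{-1/2}.
$$
Lemmas 2–4 are stated under Assumptions 1 and 2, on this event, and for $E\le c_0$ with $c_0$ a sufficiently small constant. We repeatedly use $T^{-1}\sum_t|y_t|\le CE$, which follows from (4).

**Lemma 2.** *We have $\lambda^2\|\nabla X\|_T^2\le C(E+\nu^2)$ and $\mu\le C\min\{E+\nu^2,\sqrt E\}$.*

*Proof.* Taking $Z=X$ in (7) gives
$$
\lambda^2\|\nabla X\|_T^2+\mu\bar R(X)+\|y\|_T^2=\langle\varepsilon,\beta\rangle_T-\langle y,\beta\rangle_T+\langle\varepsilon,y\rangle_T. \tag{10}
$$
The first term on the right is $O(T^{-1/2})$ by (9) with $\kappa=T$. The second is $O(E)$. By (9) with $\kappa=\lambda_*$, the third is at most
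$$
C\nu\big(\|y\|_T+\lambda\|\nabla X\|_T+\lambda_*/T\big).
$$
Since $\nu\lambda_*/T\le T^{-1/2}$, Young's inequality yields
$$
\lambda^2\|\nabla X\|_T^2+\mu\bar R(X)\le C(E+\nu^2).
$$

We also have $|\varepsilon_t||y_t|-|y_t|^2\le|\varepsilon_t|^{3/2}|y_t|^{1/2}$. By Cauchy–Schwarz, $\langle\varepsilon,y\rangle_T-\|y\|_T^2\le C\sqrt E$. Hence (10) gives $\mu\bar R(X)\le C\sqrt E$.

It remains to show that $\bar R(X)\ge c$. For $\theta\in I$, the function $u(\theta)$ is not constant. There is thus a Lipschitz function $\varphi$ of mean zero with $\langle\varphi,u(\theta)\rangle\ge1$ on some time interval. At sample times in that interval, (5) gives
$$
CR(x_t)\ge\langle\varphi,x_t\rangle\ge1-CW(x_t-u_t).
$$
Summing and using $E\le c_0$ proves the claim. ∎

**Lemma 3.** *If $\lambda\le T^{8/13}$, then $\nu\le CE$.*

*Proof.* Choose a power of two $w$ with $4(1+\lambda)\le w<8(1+\lambda)$, and take $\gamma$ from Lemma 1(ii). The sequence $\gamma$ samples a function whose second derivative is $O(w^{-2})$ and which vanishes outside $[0,T]$. Hence, including at the endpoints,
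$$
|\gamma_t|\le1,\qquad|(\nabla\gamma)_t|\le C/w,\qquad|(\nabla^*\nabla\gamma)_t|\le C/w^2.
$$

Take $Z_t=\gamma_tPl_1$ in (7). In the temporal term, write
$$
\langle x_t,Pl_1\rangle=\langle u_t,l_1\rangle+\langle x_t-u_t,l_1\rangle.
$$
The first summand has increments $O(1/T)$. For the second we sum by parts. Using (4) and (8), we obtain
$$
cw^{-1/2}\le C\Big(E+\frac{\lambda^2}{wT}+\frac{\lambda^2}{w^2}E+\mu\Big).
$$
Since $\lambda/T\le T^{-5/13}\le E$, this says that $\nu\le C(E+\mu)$.

The bound $\mu\le C\sqrt E$ now gives $\nu^2\le CE$. The bound $\mu\le C(E+\nu^2)$ then gives $\nu\le CE$. ∎

The next lemma is the central step. It applies Nirenberg's difference quotient method [13] in time. The spatial penalty is the same at every time, so its contribution has a favorable sign on any mesh.

**Lemma 4.** *We have $(\lambda_*/T)^2\le C\big(E^{5/2}+\nu^2E^{1/2}\big)$.*

*Proof.* Let $k=\lceil AT\sqrt E\rceil$ and $\tau=k/T$. The constant $A\ge1$ is fixed in Step 1, before $c_0$ is chosen. Then
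$$
A\sqrt E\le\tau\le2A\sqrt E,\qquad k\ge T^{5/6},
$$
and $\tau$ is as small as we wish.

Put $(\Delta Y)_t=Y_{t+k}-Y_t$, with adjoint $(\Delta^*Y)_t=Y_{t-k}-Y_t$. Fix a smooth function $\chi:\mathbb R\to[0,1]$ that has compact support in $I$ and equals one on an interval $I'$. Write $\chi_t=\chi(t/T)$, and extend products with $\chi$ by zero. For small $\tau$, all shifted indices below stay away from $1$ and $T$. Define
$$
d=\Delta X,\qquad G=\|\nabla(\chi d)\|_T.
$$

*Step 1: accuracy forces $G$ to be large.* Let $\theta=t/T$ lie in the left half of $I'$. On the strip $\theta<\xi_1<\theta+\tau$, Assumption 2 gives $(\Delta^2u)_t=-a(\theta,\xi)+O(\tau)$. The function
$$
\varphi_t(\xi)=\psi\big((\xi_1-\theta)/\tau\big)\,\psi(\xi_2),
$$
extended by zero, therefore satisfies
$$
|\langle\varphi_t,(\Delta^2u)_t\rangle|\ge c\tau,\qquad\|\varphi_t\|\le C\sqrt\tau,\qquad\|\varphi_t\|_{\rm Lip}\le C/\tau.
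$$
Consequently,
$$
c\tau\le C\sqrt\tau\,\|(\Delta^2X)_t\|+\frac C\tau\sum_{j=0}^2W(x_{t+jk}-u_{t+jk}).
$$
The vector $(\Delta^2X)_t=d_{t+k}-d_t$ is a sum of $k$ consecutive terms of $\nabla(\chi d)$. Averaging over these $t$ gives
$$
c\tau\le C\sqrt\tau\,kG+CE/\tau.
$$
We have $E/\tau\le\tau/A^2$. Fix $A$ so large that the last term can be absorbed. Then
$$
G^2\ge\frac c{T^2\tau}. \tag{11}
$$

*Step 2: optimality forces $G$ to be small.* Take $Z=\Delta^*(\chi^2d)$ in (7). By (8),
$$
\langle v,Z\rangle_T=\langle\Delta v,\chi^2\Delta X\rangle_T\ge0.
$$
For the temporal term we use the identity
$$
\langle(\nabla d)_t,\nabla(\chi^2d)_t\rangle=\|\nabla(\chi d)_t\|^2-(\chi_{t+1}-\chi_t)^2\langle d_t,d_{t+1}\rangle
$$
and the bound $\|d\|_T\le k\|\nabla X\|_T$. With Lemma 2, they give
$$
\lambda^2G^2\le\langle\varepsilon-y,LZ\rangle_T+C\tau^2(E+\nu^2). \tag{12}
$$

Put $f=\Delta^*(\chi^2\Delta\beta)$ and $q=\chi\Delta y$. Then $LZ=f+\Delta^*(\chi q)$, so
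$$
\langle\varepsilon-y,LZ\rangle_T=\langle\varepsilon-y,f\rangle_T+\langle\varepsilon,\Delta^*(\chi q)\rangle_T-\|q\|_T^2.
$$
Since $Lu$ is $C^2$, we have $|f_t|\le C\tau^2$ and $|(\nabla f)_t|\le C\tau/T$. By (9) with $\kappa=k$,
$$
|\langle\varepsilon-y,f\rangle_T|\le C\tau^2(k^{-1/2}+E)\le C\tau^2E.
$$
Next, $\nabla q=L\nabla(\chi d)-\nabla(\chi\Delta\beta)$, so $\|\nabla q\|_T\le C(G+\tau/T)$. By (9) with $\kappa=\lambda_*\le T$,
$$
|\langle\varepsilon,\Delta^*(\chi q)\rangle_T|\le C\nu\big(\|q\|_T+\lambda_*G+\lambda_*\tau/T\big).
$$
Inserting these estimates in (12) and applying Young's inequality yields
$$
\lambda_*^2G^2\le C\big(\tau^2E+\nu^2+(\lambda_*/T)^2\tau^2\big). \tag{13}
$$

Combine (11) and (13). For small $\tau$ the last term of (13) is absorbed, leaving
$$
(\lambda_*/T)^2\le C\tau(\tau^2E+\nu^2).
$$
The bound $\tau\le2A\sqrt E$ completes the proof. ∎

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $\alpha\in(0,1)$. With probability at least $1-\alpha$, for all $\lambda,\mu\ge0$ and all minimizers $X$ of (6),*
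$$
\mathcal E(X)\ge c\min\{1,\ \mu+\rho(\lambda)\}.
$$
*In particular, $\mathcal E(X)\ge cT^{-4/13}$.*

*Proof.* If $E>c_0$, then $\mathcal E(X)\ge c_0/2$ and we are done. Otherwise, put $B=(\lambda_*/T)^{4/5}$ and consider two cases.

1. If $\lambda\le T^{8/13}$, then $B\le T^{-4/13}\le C\nu$, and Lemma 3 gives $\nu\le CE$.
2. If $\lambda>T^{8/13}$, then $\nu\le T^{-4/13}\le B$. Dividing Lemma 4 by $B^{5/2}$ gives $1\le C\big((E/B)^{5/2}+(E/B)^{1/2}\big)$. Hence $B\le CE$.

In both cases $cT^{-4/13}\le\nu+B\le CE$. Lemma 2 then gives $\mu\le CE$. Since $1/3>4/13$, we have $E\le2\mathcal E(X)$ for large $T$. Finally, $\nu+B\ge\min\{1,\rho(\lambda)\}$. ∎

### 3.2 A Matching Upper Bound

An upper bound requires that the source can be identified from the electrodes. We express this by a variational inequality for one frame, of the type introduced in [14].

**Assumption 3.** There is a function $r$ on $[-1,2]$, with $C^2$ norm at most $K$, such that $R(Pu(\theta))\le r(\theta)$ and
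$$
K^{-1}W(x-u(\theta))\le R(x)-r(\theta)+K|L(x-u(\theta))|+Kh \tag{14}
$$
for all $\theta$ and all $x\in V_h$.

**Theorem 2.** *Let Assumptions 1 and 3 hold, and let $h\le T^{-4/13}$. For $0<\lambda\le T$ and $\mu>0$, every minimizer of (6) satisfies*
$$
\mathcal E(X)\le C\Big(\mu+(1+M)\frac{\rho(\lambda)^2}\mu\Big).
$$
*Thus $\mu=\rho(\lambda)$ gives $\mathbb E\,\mathcal E(X)\le C\rho(\lambda)$. The choice $\lambda=T^{8/13}$, $\mu=T^{-4/13}$ gives $\mathbb E\,\mathcal E(X)\le CT^{-4/13}$.*

*Proof.* We compare $X$ with a blurred copy of the source. Write $\rho=\rho(\lambda)$ and $\tau=(\lambda/T)^{2/5}$, so that $\tau^2+h\le C\rho$. Let $\phi$ be a smooth even probability density supported in $[-1,1]$, and put $\phi_\tau=\tau^{-1}\phi(\cdot/\tau)$. With convolution in time, define
$$
z_t=P(\phi_\tau*u)(t/T).
$$
Since $\phi$ is even and $R$ is convex,
$$
|Lz_t-\beta_t|\le C(\tau^2+h),\qquad R(z_t)\le r(t/T)+C\tau^2.
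$$
Assumption 1 gives $\|u(\theta)-u(\theta')\|^2\le C|\theta-\theta'|$. Because $\phi_\tau'$ has integral zero, it follows that $\|(\phi_\tau*u)'\|\le C\tau^{-1/2}$. Therefore
$$
\lambda^2\|\nabla Z\|_T^2\le C(\lambda/T)^2/\tau=C\tau^4\le C\rho^2.
$$

Let $\bar r=T^{-1}\sum_tr(t/T)$. The inequality $F(X)\le F(Z)$ becomes
$$
\tfrac12\|y\|_T^2+\tfrac{\lambda^2}2\|\nabla X\|_T^2+\mu(\bar R(X)-\bar r)\le\langle\varepsilon,L(X-Z)\rangle_T+C(\rho^2+\mu\rho).
$$
By (9) with $\kappa=\lambda$, the noise term is at most $C\sqrt M\rho\,(\|y\|_T+\lambda\|\nabla X\|_T+\rho)$. Young's inequality gives
$$
\tfrac14\|y\|_T^2+\mu(\bar R(X)-\bar r)\le C\big((1+M)\rho^2+\mu^2\big).
$$
Now average (14) over $t$, multiply by $\mu$, and use $K\mu\|y\|_T\le\frac14\|y\|_T^2+K^2\mu^2$. This yields $\mu\,\mathcal E(X)\le C\big((1+M)\rho^2+\mu^2\big)$. ∎

### 3.3 The EEG Problem

We now specify a head, meshes and sources for which all three assumptions hold.

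The head is a bounded smooth domain with an insulating boundary. It consists of nested connected compartments with smooth interfaces and constant positive conductivities. The cortex $S$ is an oriented surface with nonempty boundary inside the innermost compartment, and dipoles are normal to it. We fix a reference electrode and a sequence of electrodes that is dense in some open part of the scalp. The first $p$ of them are used.

The meshes are regular near the source. Precisely, a fixed smooth chart identifies part of the interior of $S$ with the closed disc of radius $2$. In this chart, $m$ is a multiple of Lebesgue measure, the weights are one, and the cells are the Voronoi cells of the triangular lattice with spacing $h$. We denote the three unit edge directions by $e_1,e_2,e_3$. Regular subdivision of a coarse triangulation produces such a lattice inside each coarse triangle.

A *polygonal source of order $s\ge2$* has the form
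$$
u(\theta)=\sum_{i=1}^Na_i(\theta)\mathbf 1_{H_i(\theta)}.
$$
The $H_i(\theta)$ are simple polygons in the unit disc, with disjoint boundaries and fixed numbers of vertices. Their sides have positive length and are parallel to edge directions. Their angles are $120^\circ$ or $240^\circ$. The amplitudes do not vanish, and amplitudes and vertices are $C^s$ functions of $\theta$. A basic example is a growing hexagon, the shape formed when activity spreads from a node to its neighbors at equal speed.

**Theorem 3.** *Let $u$ be a polygonal source. Then Assumption 1 holds, and Assumption 2 holds if some side has nonzero normal velocity at some time in $(0,1)$. There is a number $p_0$, independent of $h$ and $T$, such that Assumption 3 holds for each $p\ge p_0$. The number $p_0$ and all constants are uniform over polygonal sources whose amplitudes and vertices are sufficiently close to those of $u$ in $C^2$.*

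The proof uses a dual certificate that decays quadratically away from the edges, as in [8, 15]. The choice of the norm $W$ lets us pass from this certificate to the actual lead fields by approximation alone.

*Proof.* The integral of a smooth function over a polygon depends smoothly on its vertices. This gives Assumption 1. Near the midpoint of a moving side, arrival time and position along the side give the coordinates of Assumption 2.

For Assumption 3, fix $\theta$ and suppress it. Normalize Lebesgue measure in the chart so that each cell has measure $h^2$. Let $\partial_j$ be the derivative along $e_j$, and put $\delta_jx=(x(\cdot+he_j)-x)/h$. The edge leaving a cell in direction $e_j$ contributes to $R(x)$ exactly the integral of $|\delta_jx|$ over that cell.

Let $r$ be the total mass of $\sum_j|\partial_ju|$. It is a constant multiple of $\sum_i|a_i|\operatorname{perimeter}(H_i)$, so it is $C^2$ in time. Since $\delta_jPu=P\delta_ju$, we have $R(Pu)\le r$.

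We first prove (14) with $|L(x-u)|$ replaced by
$$
W'=\sup\{\langle g,x-u\rangle:\|g\|_{C^2(S)}\le1\}.
$$

*Step 1: the certificate.* Cover the closed disc of radius $3/2$ by small open rhombi $Q_i$. Each has centered coordinates $(\xi_1,\xi_2)$ along two edge directions $e_a,e_b$. Choose them so that, in the doubled rhombus $2Q_i$, the jump set of $u$ is empty, is the axis $\xi_1=0$, or is a corner formed by two half-axes.

By compactness in $\theta$, the side lengths and the distances between nonadjacent sides are bounded below. We can therefore bound the number of rhombi from above, and their sizes from below, uniformly in $\theta$ and under small perturbations of the source.

In $2Q_i$, each measure $\partial_ju$ has a single sign $\sigma_j\in\{-1,0,1\}$. For the third direction at a corner, this follows from the angle condition. Moreover, $\partial_au$ is carried by $\{\xi_1=0\}$ and $\partial_bu$ by $\{\xi_2=0\}$. With $e_c$ denoting the third direction, define
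$$
z^i_a=\sigma_a(1-\xi_1^2),\qquad z^i_b=\sigma_b(1-\xi_2^2),\qquad z^i_c=\sigma_c.
$$
Take smooth functions $\chi_i\ge0$, supported in $2Q_i$ and bounded away from zero on $Q_i$, whose sum is at most one and equals one on the jump set. Set $z_j=\sum_i\chi_iz_j^i$ and $\eta=-\sum_j\partial_jz_j$. Then
$$
|z_j|\le1,\qquad\|\eta\|_{C^2}\le C,\qquad\int\eta u=r.
$$

For $x\in V_h$, let $D=R(x)-\sum_j\int z_j\,\delta_jx$. Every mesh edge contributes a nonnegative amount to $D$. On $Q_i$ we have $1-|z_a|\ge c\xi_1^2$ and $1-|z_b|\ge c\xi_2^2$. The $z_j$ vanish near $S_0$, the complement in $S$ of the closed disc of radius $5/4$. Therefore
$$
\int_{Q_i}\big(\xi_1^2|\delta_ax|+\xi_2^2|\delta_bx|\big)\le CD,\qquad\operatorname{TV}(x;S_0)\le CD. \tag{15}
$$
Moving the differences from $x$ onto $z_j$ gives
$$
D=R(x)-r-\int\eta\,(x-u)+O(h\|x\|_1). \tag{16}
$$

*Step 2: decomposition of a test function.* Let $\|\varphi\|_{\rm Lip}\le1$. A smooth partition of unity gives $\varphi=f_0+\sum_if_i$, with $f_0$ supported in $S_0$ and $f_i$ supported in $Q_i=(-d,d)^2$.

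On $(-d,d)$, consider the three functionals
$$
f\mapsto f(0),\qquad f\mapsto\int_{-d}^0f,\qquad f\mapsto\int_0^df.
$$
Let $\Pi$ be a rank-three projection into $C_c^\infty(-d,d)$ that preserves them. If $f$ is Lipschitz and supported in $(-d,d)$, then $f-\Pi f$ has a compactly supported primitive. This primitive vanishes at $0$ together with its derivative, so it is bounded by $C\|f\|_{\rm Lip}\,\xi^2$.

Applying $\Pi$ in each coordinate, we obtain
$$
f_i=\Pi_2\Pi_1f_i+(\mathrm{Id}-\Pi_1)f_i+(\mathrm{Id}-\Pi_2)\Pi_1f_i=g_i+\partial_a\zeta_1+\partial_b\zeta_2.
$$
All terms are supported in $Q_i$ and have bounded Lipschitz norm. In addition,
$$
\|g_i\|_{C^2}\le C,\qquad|\zeta_1|\le C\xi_1^2,\qquad|\zeta_2|\le C\xi_2^2.
$$
The last two terms of the decomposition integrate to zero against $u$, because $\zeta_1$ vanishes on the support of $\partial_au$ and $\zeta_2$ on that of $\partial_bu$. Against $x$, we have
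$$
\int x\,\partial_a\zeta_1=-\int\zeta_1\,\delta_ax+O(h\|x\|_1),
$$
and likewise for $\zeta_2$. By (15),
$$
|\langle f_i-g_i,x-u\rangle|\le C(D+h\|x\|_1).
$$

Let $g_0$ be the multiple of a fixed smooth bump in $S_0$ that has the same integral as $f_0$. The source vanishes on the connected domain $S_0$. The Poincaré inequality there, with (15), gives $|\langle f_0-g_0,x-u\rangle|\le CD$. Summing the pieces,
$$
W(x-u)\le C(W'+D+h\|x\|_1). \tag{17}
$$

For small $h$, (5) and (16) give $\|x\|_1\le C(1+D+W(x-u))$. Substitute this in (16) and (17), and absorb the terms $hD$ and $hW(x-u)$. We obtain
$$
cW(x-u)\le R(x)-r+C_1W'+Ch, \tag{18}
$$
with constants that do not depend on the electrodes.

*Step 3: finitely many electrodes.* The span of all the lead fields is dense in $C^1(S)$, by Appendix A.2. The unit ball of $C^2(S)$ is precompact in $C^1(S)$. For every $\epsilon>0$ there is thus a $p_0$ such that each element of this ball is within $\epsilon$, in Lipschitz norm, of a combination of $l_1,\dots,l_{p_0}$ with bounded coefficients. For $p\ge p_0$, it follows that
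$$
W'\le\epsilon\,W(x-u)+C|L(x-u)|.
$$
Choosing $\epsilon=c/(2C_1)$ in (18) proves (14). ∎

Theorems 1–3 together give the main result.

**Corollary 1.** *Let $u$ be a polygonal source with a moving side, let $p\ge p_0$, and let $h\le T^{-4/13}$. Then the minimizers $X_{\lambda,\mu}$ of (6) satisfy*
$$
cT^{-4/13}\le\mathbb E\inf_{\lambda,\mu}\mathcal E(X_{\lambda,\mu})\le\inf_{\lambda,\mu}\mathbb E\,\mathcal E(X_{\lambda,\mu})\le CT^{-4/13}.
$$
*Every deterministic parameter choice that attains this order has $\lambda\asymp T^{8/13}$ and $\mu=O(T^{-4/13})$.*

## 4 A Windowed Approach

The windowed method of [1] solves (2) on short consecutive blocks of samples. Our analysis suggests applying the window to the voltages instead. A moving edge is rough in time as an element of $L^2$, but its voltages are as smooth as its motion. They can therefore be denoised by classical local polynomial regression [16].

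**Algorithm 1.** Given an integer $s\ge2$, perform the following steps for $t=1,\dots,T$.

1. Set $w_t=\min\{t,\lceil T^{2s/(2s+1)}\rceil\}$ and $\mu_t=w_t^{-1/2}$.
2. Fit a polynomial of degree less than $\min\{s,w_t\}$ to the latest $w_t$ samples by least squares. Let $\hat b_t$ be its value at time $t$.
3. Output any $\hat x_t\in V_h$ that minimizes $\frac12|Lx-\hat b_t|^2+\mu_tR(x)$ to within $\mu_t^2$.

The algorithm uses no future data. Step 3 is a generalized lasso with $n$ unknowns, rather than $nT$.

**Theorem 4.** *Let Assumptions 1 and 3 hold, let $Lu$ have $C^s$ norm at most $K$, and let $h\le T^{-s/(2s+1)}$. Then Algorithm 1 satisfies*
$$
\mathbb E\,\mathcal E(\hat X)\le CT^{-s/(2s+1)}.
$$
*In particular, for $p\ge p_0$ this holds uniformly on a small $C^s$ neighborhood $\mathcal U$ of any polygonal source of order $s$. Conversely, every estimator $\tilde X$, causal or not, satisfies*
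$$
\sup_{u\in\mathcal U}\mathbb E\,\mathcal E(\tilde X)\ge cT^{-s/(2s+1)}.
$$

*Proof.* Write $\hat b_t=\sum_{0\le j<w_t}c_jb_{t-j}$. These weights reproduce the value at $t$ of every polynomial of degree less than $s$, and $|c_j|\le C/w_t$. For $w_t<s$, this holds because $\hat b_t=b_t$. For $w_t\ge s$, it holds because the normalized Gram matrices of the monomials on $\{j/w_t\}$ are invertible and converge to the Hilbert matrix. Taylor's formula gives
$$
\mathbb E|\hat b_t-\beta_t|^2\le C\big(w_t^{-1}+(w_t/T)^{2s}\big)\le C\mu_t^2.
$$

Compare $\hat x_t$ with $Pu_t$ in Step 3. Since $h\le C\mu_t$,
$$
\tfrac14|L(\hat x_t-u_t)|^2+\mu_t\big(R(\hat x_t)-r(t/T)\big)\le C\big(|\hat b_t-\beta_t|^2+\mu_t^2\big).
$$
As in Theorem 2, (14) now yields $\mathbb E\,W(\hat x_t-u_t)\le C\mu_t$. The average of $\mu_t$ is $O(T^{-s/(2s+1)})$. This proves the upper bound, and Theorem 3 gives its uniformity on $\mathcal U$.

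For the converse we use Assouad's lemma [16, Section 2.7] in the following form. Suppose that hypotheses are indexed by $\{0,1\}^k$ and that the loss is a sum of $k$ block distances. Suppose also that changing bit $j$ moves the target by at least $\delta$ in block $j$, and changes the law of the data by Kullback–Leibler divergence at most one. Then the maximal risk is at least $ck\delta$.

Take $k=\lceil T^{1/(2s+1)}\rceil$, a nonzero $\phi\in C_c^\infty(0,1)$, and a small constant $c_1>0$. For $\iota\in\{0,1\}^k$, add
$$
c_1k^{-s}\sum_{j=0}^{k-1}\iota_j\,\phi(k\theta-j)
$$
to the first amplitude. The resulting sources lie in $\mathcal U$. Neighboring hypotheses have divergence at most $Cc_1^2Tk^{-2s-1}\le1$. Testing with the constant function shows that we may take $\delta=ck^{-s-1}$. The maximal risk is therefore at least $ck^{-s}$. ∎

## 5 Discussion

The exponent $4/13$ has a simple informal explanation. Smearing a moving edge over a width $\tau$ reduces its temporal penalty to about $(\lambda/T)^2/\tau$, and it costs about $\mu\tau^2$ in the other two terms. The minimizer thus selects $\tau^3\approx(\lambda/T)^2/\mu$. Blur contributes $\tau^2$ to the earth mover's error, shrinkage contributes $\mu$, and noise contributes $\lambda^{-1/2}$. The three agree at $T^{-4/13}$.

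The loss comes from the norm in which time differences are measured. Suppose that $\|\nabla X\|_T$ in (6) is replaced by $\|L\nabla X\|_T$. The proof of Theorem 2 then works with $z_t=Pu_t$, and with $(1+\lambda)^{-1/2}+\lambda/T$ in place of $\rho$. For $h\le T^{-1/3}$, this change alone gives the faster rate $T^{-1/3}$.

Our results also confirm the advantage of $\ell_1$ regularization that motivates [1]. The frames of sLORETA, with or without temporal filtering, lie in a subspace of dimension at most $p$. Under Assumptions 1 and 2, every such reconstruction has $\mathcal E\ge c$. To see this, take $p+1$ distinct times in $I$. The corresponding sources jump along different curves, so they are linearly independent and admit biorthogonal Lipschitz test functions. If $\mathcal E$ were small, pairing these functions with suitable nearby frames would give a matrix of order $p+1$ close to the identity. That matrix has rank at most $p$, a contradiction.

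For moving polygonal sources of order $s$, with $p\ge p_0$ and a sufficiently fine mesh, the comparison is as follows.

| Method | Uses future data | Order of the error |
|---|---|---|
| sLORETA | no | bounded away from zero |
| Generalized elastic net, best tuning | yes | $T^{-4/13}$ |
| Algorithm 1 | no | $T^{-s/(2s+1)}$, minimax |

## 6 Conclusions & Outlook

We determined the rate at which the generalized elastic net recovers a moving edge, and the tuning that attains it. The method is consistent with a fixed number of electrodes, but it gains nothing from additional smoothness of the motion. Smoothing the voltages instead of the sources removes this barrier and makes the reconstruction causal.

The analysis has limits. The lower bound covers curved edges and irregular meshes, but we verified the matching upper bound only for polygons aligned with a locally regular mesh. The number $p_0$ comes from a compactness argument. The constants reflect the ill-posedness of EEG and may be large. We assumed independent Gaussian noise, and we have not tested at which sample sizes the asymptotic ordering becomes visible.

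Natural next problems are explicit bounds on $p_0$, correlated noise, and the corresponding exponents for higher-order and transport-based temporal penalties.

## Appendix A Derivations

### A.1 Proof of Lemma 1

(i) The eigenvalues of $\nabla^*\nabla$ are $4\sin^2(\pi j/2T)$ for $0\le j<T$. Let $\Gamma_j$ be the squared norm of the $j$th coefficient of $\varepsilon$ in an orthonormal eigenbasis. These are independent $\sigma^2\chi_p^2$ variables. Their running averages form a reverse martingale, so Doob's inequality shows that
$$
M_0=\max_{1\le k\le T}\frac1k\sum_{j<k}\Gamma_j
$$
satisfies $\mathbb EM_0^2\le4\,\mathbb E\Gamma_0^2$.

The weights $\pi_j=(1+4\kappa^2\sin^2(\pi j/2T))^{-1}$ decrease in $j$. For $\kappa\le T$ their sum is at most $CT/(1+\kappa)$. Summation by parts gives
$$
\frac1T\sum_j\pi_j\Gamma_j\le\frac{M_0}T\sum_j\pi_j\le\frac{CM_0}{1+\kappa}.
$$
By Cauchy–Schwarz, $\langle\varepsilon,Y\rangle_T^2$ is at most this quantity times $\|Y\|_T^2+\kappa^2\|\nabla Y\|_T^2$. Thus (9) holds with $M=CM_0$.

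(ii) We may assume $g\neq0$. The sums $\sum_t\psi(t/w-j)\,g\cdot\varepsilon_t$ are independent, identically distributed centered Gaussians, with variance comparable to $w|g|^2$. Let $s_j$ be their signs. By Chebyshev's inequality, the sum of their absolute values is at least half its mean, except with probability at most $Cw/T$. That mean is comparable to $|g|T/\sqrt w$. A union bound over the powers of two completes the proof. ∎

### A.2 Density of the Lead Fields

This is the usual duality argument for Runge approximation. Suppose that $f\in C^1(S)^*$ annihilates every lead field. Let $J$ be the current source given by the distribution $\phi\mapsto f(\partial_{\mathbf n}\phi|_S)$, where $\mathbf n$ is the unit normal of $S$. Let $U$ be the potential it generates in the head.

By reciprocity, the voltage at electrode $i$ is $f(l_i)=0$. Thus $U$ is constant on an open part of the scalp, where its normal derivative also vanishes. The surface $S$ is connected and has nonempty boundary, so it does not separate its compartment. Unique continuation for harmonic functions, applied in one compartment after another, shows that $U$ is constant off $S$.

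After subtracting this constant, $U$ is a distribution supported in a smooth hypersurface. If it were nonzero, its Laplacian would have order at least two in the normal direction. But near $S$ that Laplacian is a multiple of $J$, which has normal order at most one. Hence $U=0$ and $J=0$.

Every smooth function on $S$ is the normal derivative of a smooth function in the head, so $f=0$. The Hahn–Banach theorem gives the claimed density. ∎
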